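# Weakly efficient solutions and dominating KKT points in nonsmooth quasiconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanzi and Soleimani-damaneh proved a KKT necessary condition for weak efficiency with continuous, strongly quasiconvex objectives on $\mathbb R^n$. We extend it to a characterization for $m$ upper semicontinuous quasiconvex objectives on a normed space. A feasible point is weakly efficient if and only if some KKT point is no worse in every objective and ties with it in the objectives that have positive multipliers. We assume the basic constraint qualification, and that the set of feasible points no worse than the given one has closed continuous linear images in $\mathbb R^m$. Neither assumption can be weakened. For continuous objectives, under the same qualification and a weak compactness assumption, we also prove that every efficient value is a limit of values of KKT points at which all objective multipliers are positive.

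**Keywords** Quasiconvex function · Multiobjective programming · Optimality conditions · Adjusted sublevel set · Arrow–Barankin–Blackwell theorem

**Mathematics Subject Classification** 90C26 · 90C29 · 90C46 · 49J52

## 1 Introduction

This paper concerns a question shared by quasiconvex analysis, multiobjective programming and nonsmooth optimization: to what extent do multiplier rules describe the solutions of a problem whose objectives have flat parts?

Quasiconvex functions represent convex preferences, and flat parts appear as soon as a decision maker is indifferent over a range of alternatives. They produce local minimizers that are not global, and local derivatives carry no information there. Several objectives add a second difficulty. A weighted sum of quasiconvex functions need not be quasiconvex, so the usual reduction to one objective is unavailable.

Subdifferentials defined through sublevel sets, such as those of Greenberg and Pierskalla [7] and Penot [15], are the natural tools in this setting. For one objective, Linh and Penot [14] derived multiplier rules at points that are not unconstrained local minimizers. Suzuki [16,17] obtained Karush–Kuhn–Tucker (KKT) characterizations with the Greenberg–Pierskalla subdifferential for essentially quasiconvex programs, where local minimizers of the objective are global. For other objectives, [16,18] use the Martínez-Legaz subdifferential instead. Aussel and Hadjisavvas [3] treated flat parts by means of adjusted sublevel sets, and obtained minimizers of one objective from a variational inequality for the associated normal operator; see also [1,6]. Normal cone formulas and optimality conditions for quasiconvex constraint systems have recently been given in [5,13].

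The work closest to ours is that of Kanzi and Soleimani-damaneh [11]. Their main result [11, Theorem 3.1] is a KKT necessary condition at a weakly efficient solution that is not an unconstrained weak minimizer. It requires continuous, strongly quasiconvex objectives on $\mathbb R^n$ and a constraint qualification. Their examples show that its conclusion can fail for merely quasiconvex objectives. Their sufficient condition [11, Theorem 3.4] is more demanding than the necessary one, since it involves every objective with a positive multiplier.

In the present paper, we show that the multiplier rule survives if it may be imposed at a feasible point that is no worse than the given one. Together with a complementarity condition, it then characterizes weak efficiency for $m$ upper semicontinuous quasiconvex objectives on a normed space (Theorem 3.1). We need the basic constraint qualification on the set of such points, and closedness of the continuous linear images of this set in $\mathbb R^m$. Both assumptions are sharp (Theorem 3.2). Under the hypotheses of [11, Theorem 3.1] the set is a singleton, so that theorem is a special case of ours.

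We then show that, for continuous objectives and under the qualification and a weak compactness assumption, all objective multipliers can be made positive at an arbitrarily small loss in the objectives (Theorem 3.3). This extends the density theorem of Arrow, Barankin and Blackwell [2] to quasiconvex objectives. To our knowledge, these three theorems are new.

Notation and background are collected in Sect. 2, and the results are proved in Sect. 3.

## 2 Preliminaries

Throughout, $E$ is a real normed space with dual $E^*$, and $B(x;r)$ is the open ball with center $x$ and radius $r$. For $\Omega\subseteq E$, we write $cl\,\Omega$, $int\,\Omega$ and $conv\,\Omega$ for its closure, interior and convex hull, and $d(x,\Omega)$ for the distance from $x$ to $\Omega$. The normal cone to a convex set $\Omega$ at $x\in\Omega$ is

$$N(\Omega,x):=\{\xi\in E^*:\langle\xi,y-x\rangle\le0,\ \forall y\in\Omega\}.$$

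If $\Omega_0,\dots,\Omega_k$ are convex and $\Omega_0\cap int\,\Omega_1\cap\dots\cap int\,\Omega_k\ne\emptyset$, the Moreau–Rockafellar sum rule [19, Sect. 2.8] gives

$$N\Big(\bigcap_{j=0}^k\Omega_j,x\Big)=\sum_{j=0}^kN(\Omega_j,x),\qquad\forall x\in\bigcap_{j=0}^k\Omega_j.\tag{1}$$

We also use the following standard facts.

- Two disjoint nonempty convex sets can be separated by a nonzero continuous linear functional if one of them has an interior point or the space is finite-dimensional.
- Closed convex sets are weakly closed, and the closed unit ball of $E^*$ is weak\* compact.
- A set-valued self-map of a nonempty compact convex finite-dimensional set has a fixed point if its graph is closed and its values are nonempty and convex (Kakutani [10]).

**Definition 2.1** A function $\varphi:E\to\mathbb R$ is called

i) quasiconvex if $\varphi(\theta x+(1-\theta)y)\le\max\{\varphi(x),\varphi(y)\}$ for all $x,y\in E$ and $\theta\in(0,1)$;

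ii) semistrictly quasiconvex if, in addition, the inequality is strict whenever $\varphi(x)\ne\varphi(y)$;

iii) strongly quasiconvex if the inequality is strict whenever $x\ne y$.

The last term follows [11]; many authors say "strictly quasiconvex" instead.

The sublevel set, the strict sublevel set and the adjusted sublevel set [3] of a quasiconvex function $\varphi$ at $x$ are the convex sets

$$S_x(\varphi):=\{y:\varphi(y)\le\varphi(x)\},\qquad S^s_x(\varphi):=\{y:\varphi(y)<\varphi(x)\},$$

$$S^a_x(\varphi):=\{y\in S_x(\varphi):d(y,S^s_x(\varphi))\le d(x,S^s_x(\varphi))\},$$

where $S^a_x(\varphi):=S_x(\varphi)$ if $S^s_x(\varphi)=\emptyset$. Note that $S^s_x(\varphi)\cup\{x\}\subseteq S^a_x(\varphi)$.

The Greenberg–Pierskalla [7] and Penot [15] subdifferentials are

$$\partial^{GP}\varphi(x):=\{\xi\in E^*:\langle\xi,y-x\rangle<0,\ \forall y\in S^s_x(\varphi)\},\qquad\partial^P\varphi(x):=N(S_x(\varphi),x).$$

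The star subdifferential [15] $\partial^\star\varphi(x)$ equals $E^*$ if $x$ minimizes $\varphi$. Otherwise it consists of the nonzero $\xi$ with $\langle\xi,y-x\rangle\le0$ for all $y\in S^s_x(\varphi)$. We also put

$$\partial^a\varphi(x):=N(S^a_x(\varphi),x)\cap\partial^{GP}\varphi(x).$$

All these sets are stable under multiplication by positive numbers, and

$$\partial^a\varphi(x)\subseteq\partial^{GP}\varphi(x)\subseteq\partial^\star\varphi(x).\tag{2}$$

If $\varphi$ is semistrictly quasiconvex, every strict convex combination of a point of $S_x(\varphi)$ and a point of $S^s_x(\varphi)$ lies in $S^s_x(\varphi)$. In this case $S^a_x(\varphi)=S_x(\varphi)$, and so

$$\partial^a\varphi(x)=\partial^P\varphi(x)\cap\partial^{GP}\varphi(x).\tag{3}$$

We study the problem

$$\text{(QCMOP)}:\qquad\min\ F(x):=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_j(x)\le0,\ j=1,\dots,q,\quad x\in X.$$

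**Assumption A:** The set $X\subseteq E$ is nonempty and convex, and all $f_i,g_j:E\to\mathbb R$ are quasiconvex.

Assumption A includes no continuity. Continuity or upper semicontinuity (usc) is stated wherever it is needed.

Let $M$ be the feasible set, which is convex. For $x\in M$, let $J(x):=\{j:g_j(x)=0\}$. Since $M\subseteq X$ and $M\subseteq S_x(g_j)$ for $j\in J(x)$, we have

$$G(x):=\sum_{j\in J(x)}\partial^Pg_j(x)+N(X,x)\subseteq N(M,x).\tag{4}$$

For $\hat x\in M$ and $\varepsilon\ge0$, set

$$L_\varepsilon(\hat x):=\{x\in M:f_i(x)\le f_i(\hat x)+\varepsilon,\ i=1,\dots,m\},\qquad L(\hat x):=L_0(\hat x).$$

Let $\Lambda:=\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i=1\}$. In a sum of sets with coefficients $\lambda_i$, the terms with $\lambda_i=0$ are omitted.

**Definition 2.2** A point $\hat x\in M$ is weakly efficient, written $\hat x\in W^{qc}$, if no $x\in M$ satisfies $f_i(x)<f_i(\hat x)$ for all $i$. It is efficient if $F$ is constant on $L(\hat x)$, and strictly efficient if $L(\hat x)=\{\hat x\}$.

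**Definition 2.3** A convex set $C\subseteq E$ is *$m$-closed* if $T(C)$ is closed for every continuous linear map $T:E\to\mathbb R^m$.

Weakly compact convex sets and polyhedra in $\mathbb R^n$ are $m$-closed for every $m$. A closed convex set in $\mathbb R^n$ is $m$-closed exactly when it has no asymptote, in the sense of Klee [12], of codimension at most $m$. Here an asymptote is an affine subspace that misses the set but is at distance zero from it.

## 3 Main results

We first characterize weak efficiency and show that our assumptions are sharp. We then turn to positive multipliers. One constraint qualification serves for all the results.

**Definition 3.1** (QCMOP) satisfies the basic constraint qualification (BCQ) at $x\in M$ if $N(M,x)=G(x)$.

BCQ holds on all of $M$ if the $g_j$ are usc and some $x^0\in X$ satisfies $g_j(x^0)<0$ for all $j$. To see this, apply (1) to $X$ and the sets $\{g_j\le0\}$, and note that inactive constraints contribute the cone $\{0\}$. Thus, in the setting of [11], the Slater-type condition $CQ1$ used there implies BCQ. So does the condition $CQ2^P$ used there, namely $N(M,x)\subseteq conv\bigcup_{j\in J(x)}\partial^Pg_j(x)$.

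**Theorem 3.1** *(KKT characterization of weak efficiency) Let Assumption A hold and let $\hat x\in M$. Suppose that $L(\hat x)$ is $m$-closed and that BCQ holds at each point of $L(\hat x)$.*

*(i) If $f_1,\dots,f_m$ are usc, then $\hat x\in W^{qc}$ if and only if there exist $\bar x\in L(\hat x)$ and $\lambda\in\Lambda$ such that*

$$0\in\sum_{i=1}^m\lambda_i\partial^{GP}f_i(\bar x)+\sum_{j\in J(\bar x)}\partial^Pg_j(\bar x)+N(X,\bar x),\tag{5}$$

$$\lambda_i\big(f_i(\hat x)-f_i(\bar x)\big)=0,\qquad i=1,\dots,m.\tag{6}$$

*(ii) If $f_1,\dots,f_m$ are usc and $L(\hat x)$ is weakly compact, the same equivalence holds with $\partial^a$ in place of $\partial^{GP}$.*

*(iii) If $E=\mathbb R^n$ and $\hat x\in W^{qc}$, then, without any semicontinuity assumption, some $\bar x\in L(\hat x)$ and $\lambda\in\Lambda$ satisfy (5) with $\partial^\star$ in place of $\partial^{GP}$.*

**Proof** Suppose first that (5) and (6) hold, and let $I:=\{i:\lambda_i>0\}$. By (4), there are $\xi_i\in\partial^{GP}f_i(\bar x)$, $i\in I$, with

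$$\sum_{i\in I}\lambda_i\langle\xi_i,x-\bar x\rangle\ge0,\qquad\forall x\in M.$$

If some $x\in M$ had $f_i(x)<f_i(\hat x)$ for all $i$, then (6) would give $f_i(x)<f_i(\bar x)$ for $i\in I$, and every term of the sum would be negative. Hence $\hat x\in W^{qc}$. In view of (2), this proves sufficiency in (i) and (ii).

Now let $\hat x\in W^{qc}$, and write $A_i:=S^s_{\hat x}(f_i)$ and $S_i:=S_{\hat x}(f_i)$. If some $A_k$ is empty, then $0\in\partial^af_k(\hat x)$, and all assertions hold with $\bar x=\hat x$ and $\lambda_k=1$. So assume that every $A_i$ is nonempty. Put

$$\rho:=\inf_{x\in L(\hat x)}\ \max_{1\le i\le m}d(x,A_i)\in[0,\infty),$$

$$C_i:=\begin{cases}A_i,&\rho=0,\\ \{y\in S_i:d(y,A_i)<\rho\},&\rho>0.\end{cases}$$

Each $C_i$ is convex and contains $A_i$. Moreover $M\cap C_1\cap\dots\cap C_m=\emptyset$. This is weak efficiency if $\rho=0$, and it follows from the definition of $\rho$ otherwise.

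Thus $C_1\times\dots\times C_m$ and $\{(x,\dots,x):x\in M\}$ are disjoint convex subsets of $E^m$. In (i) and (ii) the sets $A_i$ are open, and in (iii) the space is finite-dimensional. Hence there are $\xi_1,\dots,\xi_m\in E^*$, not all zero, such that

$$\sum_{i=1}^m\langle\xi_i,y_i\rangle\le\sum_{i=1}^m\langle\xi_i,x\rangle,\qquad\forall y_i\in C_i,\ \forall x\in M.$$

The numbers $t_i:=\sup_{y\in C_i}\langle\xi_i,y\rangle$ are therefore finite, and the affine functions $h_i:=\langle\xi_i,\cdot\rangle-t_i$ satisfy

$$h_i\le0\ \text{ on }C_i,\qquad\sum_{i=1}^mh_i\ge0\ \text{ on }M.\tag{7}$$

We claim that there is $\kappa\ge0$ with

$$h_i(y)\le\kappa\max\{d(y,A_i)-\rho,\,0\},\qquad\forall y\in S_i,\ i=1,\dots,m.\tag{8}$$

If $\rho=0$, take $\kappa=\max_i\|\xi_i\|$. If $\rho>0$, fix $a_i\in A_i$, let $y\in S_i$, and put $\delta:=d(y,A_i)$. When $\delta<\rho$, (7) gives $h_i(y)\le0$. When $\delta\ge\rho$ and $0<\theta<\rho/\delta$, the point $\theta y+(1-\theta)a_i$ lies in $S_i$ and its distance from $A_i$ is at most $\theta\delta<\rho$. It therefore belongs to $C_i$, and so $\theta h_i(y)\le(1-\theta)|h_i(a_i)|$. Letting $\theta\uparrow\rho/\delta$, we get

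$$h_i(y)\le\frac{|h_i(a_i)|}{\rho}\,(\delta-\rho).$$

This proves (8).

Choose $x_\nu\in L(\hat x)$ with $\max_id(x_\nu,A_i)\to\rho$. By (8), $\limsup_\nu h_i(x_\nu)\le0$ for every $i$, while $\sum_ih_i(x_\nu)\ge0$ by (7). It follows that $h_i(x_\nu)\to0$ for every $i$. So $(t_1,\dots,t_m)$ lies in the closure of the image of $L(\hat x)$ under the map $(\xi_1,\dots,\xi_m):E\to\mathbb R^m$. This image is closed, and hence there is $\bar x\in L(\hat x)$ with

$$h_i(y)=\langle\xi_i,y-\bar x\rangle,\qquad\forall y\in E,\ i=1,\dots,m.\tag{9}$$

Let $I:=\{i:\xi_i\ne0\}$. Put $\lambda_i:=1/|I|$ for $i\in I$ and $\lambda_i:=0$ otherwise. By (7), (9) and BCQ,

$$-\sum_{i\in I}\lambda_i\xi_i\in N(M,\bar x)=G(\bar x).$$

It remains to place $\xi_i$, $i\in I$, in the required subdifferential.

Since $\bar x\in L(\hat x)$, we have $S^s_{\bar x}(f_i)\subseteq A_i\subseteq C_i$. Thus (7) and (9) give $\xi_i\in\partial^\star f_i(\bar x)$, which proves (iii).

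If $f_i$ is usc, the nonconstant affine function $h_i$ is nonpositive on the open set $A_i$, hence negative there. So $\xi_i\in\partial^{GP}f_i(\bar x)$. Also $\bar x\notin A_i$ because $h_i(\bar x)=0$, and therefore $f_i(\bar x)=f_i(\hat x)$. This proves (i).

Under the assumptions of (ii), take for $\bar x$ a weak cluster point of $\{x_\nu\}$ in $L(\hat x)$. Then (9) holds, so the preceding paragraphs apply to $\bar x$. Moreover $d(\bar x,A_i)\le\rho$, because $d(\cdot,A_i)$ is weakly lower semicontinuous. For $i\in I$ we have $f_i(\bar x)=f_i(\hat x)$, so each $y\in S^a_{\bar x}(f_i)$ lies in $S_i$ and satisfies $d(y,A_i)\le\rho$. By (8) and (9), $\langle\xi_i,y-\bar x\rangle\le0$. Hence $\xi_i\in\partial^af_i(\bar x)$. □

The following points relate Theorem 3.1 to earlier results.

(1) If $\hat x$ is efficient, then $F(\bar x)=F(\hat x)$. If $\hat x$ is strictly efficient, then $L(\hat x)$ is automatically $m$-closed and $\bar x=\hat x$.

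(2) Both parts of [11, Theorem 3.1] follow from part (ii). Let the $f_i$ be continuous and strongly quasiconvex, and let $\hat x\in W^{qc}$ satisfy BCQ. Then $L(\hat x)=\{\hat x\}$, since the midpoint of $\hat x$ and another point of $L(\hat x)$ would improve every objective. So there are $\lambda\in\Lambda$ and $\xi\in\sum_i\lambda_i\partial^af_i(\hat x)$ with $-\xi\in G(\hat x)$. By the inclusions (2), this gives [11, Theorem 3.1(ii)]. If, as assumed in [11], some $y\in E$ satisfies $f_i(y)<f_i(\hat x)$ for all $i$, then $\langle\xi,y-\hat x\rangle<0$ and so $\xi\ne0$. Equality (3) now yields $\big(-\sum_i\partial^Pf_i(\hat x)\big)\cap G(\hat x)\ne\{0\}$, which is [11, Theorem 3.1(i)].

(3) If $\hat x\in W^{qc}$ is an unconstrained local minimizer of no $f_i$, then $d(\hat x,A_i)=0$ for all $i$. One may then take $x_\nu=\bar x=\hat x$ in the proof, and $m$-closedness is not needed. This is the situation underlying the single-objective rules in [14,17].

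(4) The sets $C_i$ are modeled on the adjusted sublevel sets of [3]. For one continuous objective on a compact feasible set, the variational inequality approach of [3] already yields a minimizer satisfying a normal cone rule.

(5) With $N(M,\bar x)$ in place of $G(\bar x)$, the theorem holds for any convex feasible set and needs no qualification. It can thus be combined with formulas for $N(M,\bar x)$ such as those in [5,13].

The passage from $\hat x$ to $\bar x$ cannot be avoided in general, as the problem of [11, Examples 1 and 2] shows.

**Example 1** Let $E=X=\mathbb R$, $g_1(x)=x-1$, $g_2(x)=-x-1$, and

$$f_1(x)=\min\{x+2,\max\{1,x\}\},\qquad f_2(x)=\min\{x+1,\max\{0,x\}\}.$$

Then $W^{qc}=M=[-1,1]$. As observed in [11], the multiplier rule fails at the point $1$, because $\partial^\star f_1(1)=\partial^\star f_2(1)=(0,\infty)$ and $G(1)=[0,\infty)$. On the other hand, $\partial^{GP}f_1(-1)=(0,\infty)$ and $G(-1)=(-\infty,0]$. The single pair $\bar x=-1$, $\lambda=(1,0)$ satisfies $\bar x\in L(\hat x)$, (5) and (6) for every $\hat x\in[-1,1]$.

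The next theorem shows that no weaker condition on the set $L(\hat x)$, and no weaker constraint qualification, guarantees Theorem 3.1(i) for all objectives. Its second part uses the customary argument for weakest constraint qualifications; compare [16].

**Theorem 3.2** *(Sharpness of the assumptions)*

*(i) Let $C\subseteq E$ be any convex set that is not $m$-closed. Take $X=C$, $q=1$ and $g_1\equiv-1$, so that BCQ holds on $M=C$. There exist Lipschitz quasiconvex $f_1,\dots,f_m$ and $\hat x\in W^{qc}$ such that $L(\hat x)=C$ and no $(\bar x,\lambda)\in C\times\Lambda$ satisfies (5) and (6).*

*(ii) Let $X$ and the $g_j$ be as in Assumption A, and let BCQ fail at $\hat x\in M$. There exist continuous convex $f_1,\dots,f_m$ such that $L(\hat x)=\{\hat x\}$ and (5) fails at $\bar x=\hat x$ for every $\lambda\in\Lambda$.*

**Proof** In both parts we use an elementary fact: if $a\in E^*\setminus\{0\}$ and $t\in\mathbb R$, a linear functional bounded above on $\{y:\langle a,y\rangle<t\}$ is a nonnegative multiple of $a$.

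(i) Choose a continuous linear $T:E\to\mathbb R^m$ and a point $p\in cl\,T(C)\setminus T(C)$. The affine hull of $T(C)-p$ is closed, so it contains $0$. It is thus a subspace, of some dimension $k$ with $1\le k\le m$. Let $\pi:\mathbb R^m\to\mathbb R^k$ be a linear map taking this subspace bijectively onto $\mathbb R^k$. Put

$$\Psi(x):=\pi(Tx-p),\qquad P:=\Psi(C).$$

Then $P$ is convex, $int\,P\ne\emptyset$, and $0\in cl\,P\setminus P$. Choose $\hat x\in C$ with $e:=\Psi(\hat x)\in int\,P$.

By separation, the closed convex cone

$$P^+:=\{b\in\mathbb R^k:b^Tz\ge0,\ \forall z\in P\}$$

is not $\{0\}$. As $e\in int\,P$, there is $r>0$ with $b^Te\ge r\|b\|$ for all $b\in P^+$. So the intersection of $P^+$ with the hyperplane $H:=\{b:b^Te=1\}$ is nonempty and compact, and it generates $P^+$. Take a $(k-1)$-dimensional simplex in $H$ that contains this intersection in its relative interior. Its vertices $b_1,\dots,b_k$ form a basis of $\mathbb R^k$, and *all coordinates of each nonzero $b\in P^+$ in this basis are positive*.

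Set $b_i:=b_k$ for $k<i\le m$, and define

$$h_i(x):=b_i^T\Psi(x),\qquad f_i(x):=\min\{0,h_i(x)\},\qquad i=1,\dots,m.$$

Each $f_i$ is Lipschitz. It is quasiconvex, being a nondecreasing function of an affine function. We have $h_i(\hat x)=1$, so $F(\hat x)=0$ and $L(\hat x)=C$. As $0\in cl\,P$, no $h_i$ is constant. A nonzero element of $P^+$ gives a combination of $h_1,\dots,h_k$ with positive coefficients that is nonnegative on $C$. Hence $\hat x\in W^{qc}$.

Suppose that $(\bar x,\lambda)\in C\times\Lambda$ satisfies (5) and (6), and let $I:=\{i:\lambda_i>0\}$. For $i\in I$, (6) gives $h_i(\bar x)\ge0$ and $S^s_{\bar x}(f_i)=\{h_i<0\}$. Every element of $\partial^{GP}f_i(\bar x)$ is therefore a positive multiple of the linear part of $h_i$. By (5), there are $\mu_i>0$, $i\in I$, such that $\bar x$ minimizes $\sum_{i\in I}\mu_ih_i$ over $C$.

The minimum value is nonnegative because $h_i(\bar x)\ge0$, and nonpositive because $0\in cl\,P$. Consequently,

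$$h_i(\bar x)=0\quad(i\in I),\qquad b:=\sum_{i\in I}\mu_ib_i\in P^+.$$

Since $b^Te>0$, all coordinates of $b$ are positive. So each of $b_1,\dots,b_k$ occurs among the $b_i$, $i\in I$. It follows that $\Psi(\bar x)=0$, contradicting $0\notin P$.

(ii) Take $\eta\in N(M,\hat x)\setminus G(\hat x)$, which is nonzero. Let every $f_i$ be the function

$$f(x):=\|x-\hat x\|^2-\langle\eta,x-\hat x\rangle.$$

Then $f(x)\ge\|x-\hat x\|^2$ on $M$, so $L(\hat x)=\{\hat x\}$. If $\langle\eta,v\rangle>0$, then $f(\hat x+tv)<0$ for small $t>0$. Each $\xi\in\partial^{GP}f(\hat x)$ is thus negative on $\{v:\langle\eta,v\rangle>0\}$, so it is a negative multiple of $\eta$. Since $G(\hat x)$ is a cone, (5) would give $\eta\in G(\hat x)$, a contradiction. □

**Remark 1** By James's theorem [9], a nonempty closed bounded convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it. For such sets, $m$-closedness is therefore the same as weak compactness. For unbounded sets the number of objectives matters. The closed convex cone

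$$C_0:=\{x\in\mathbb R^3:x_1\ge0,\ x_3\ge0,\ x_2^2\le x_1x_3\}$$

is $1$-closed, since every convex cone in $\mathbb R$ containing $0$ is closed. It is not $2$-closed, since its projection to the first two coordinates is $\{x_1>0\}\cup\{0\}$.

We now turn to multiplier rules in which every objective takes part. Let $K^+$ be the set of points $x\in M$ satisfying

$$0\in\sum_{i=1}^m\partial^af_i(x)+\sum_{j\in J(x)}\partial^Pg_j(x)+N(X,x).\tag{10}$$

By (2), this condition implies the sufficient condition of [11, Theorem 3.4].

To find points of $K^+$, we normalize $\partial^a$. For a continuous quasiconvex $\varphi:E\to\mathbb R$, let $D\varphi(x)$ be the set of all $u\in N(S^a_x(\varphi),x)$ such that $\|u\|\le1$ and

$$\langle u,y-x\rangle\le-r\quad\text{whenever }y\in E,\ r>0\text{ and }\sup_{B(y;r)}\varphi<\varphi(x).\tag{11}$$

Norm-to-weak\* continuity properties of adjusted normal cones were established in [3,6]. We need a property for weakly convergent nets, of the pseudomonotone type introduced by Brezis [4].

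**Lemma 3.1** *Let $\varphi:E\to\mathbb R$ be continuous and quasiconvex.*

*(i) For each $x\in E$, the set $D\varphi(x)$ is a nonempty convex subset of $\partial^a\varphi(x)$.*

*(ii) Let $x_\alpha\to x$ weakly, $u_\alpha\in D\varphi(x_\alpha)$, $u_\alpha\to u$ weak\*, and $\langle u_\alpha,x_\alpha\rangle\to s\in\mathbb R$. Then $\langle u,x\rangle\le s$. If equality holds, then $u\in D\varphi(x)$.*

**Proof** We drop $\varphi$ from the notation for sublevel sets. Each $S^a_x$ is closed and convex, hence weakly closed. We record two further properties; see [1] for the structure of this family of sets.

(a) *For all $x,z\in E$, we have $z\in S^a_x$ or $x\in S^a_z$.* This is clear if $\varphi(x)\ne\varphi(z)$ or if both points minimize $\varphi$. Otherwise, compare their distances to $S^s_x=S^s_z$.

(b) *If $y\in S^a_x$, $a\in S^s_x$, $0<\theta<1$ and $z=(1-\theta)y+\theta a$, then $x\notin S^a_z$.* Indeed, $\varphi(z)\le\varphi(x)$, and the claim is clear if the inequality is strict. Otherwise $A:=S^s_x=S^s_z$ is an open convex set not containing $z$. Then $y\notin cl\,A$, so $d(y,A)>0$ and

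$$d(z,A)\le(1-\theta)d(y,A)<d(y,A)\le d(x,A).$$

This proves (b).

(i) Convexity is immediate. By continuity, (11) applies to each $y\in S^s_x$ with some $r>0$, so $D\varphi(x)\subseteq\partial^a\varphi(x)$. If $S^s_x=\emptyset$, then $0\in D\varphi(x)$.

Otherwise, $S^a_x$ contains the nonempty open set $S^s_x$. The point $x$ is not interior to $S^a_x$, for otherwise (b) would apply with $z=x$ and give $x\notin S^a_x$. So there is $u\in N(S^a_x,x)$ with $\|u\|=1$. For $y$ and $r$ as in (11), we have $B(y;r)\subseteq S^a_x$, whence $\langle u,y-x\rangle+r\le0$. Thus $u\in D\varphi(x)$.

(ii) We first show that

$$\langle u,y\rangle\le s,\qquad\forall y\in S^a_x.\tag{12}$$

If $S^s_x=\emptyset$, then $y$ minimizes $\varphi$ and belongs to every $S^a_{x_\alpha}$. Passing to the limit in $\langle u_\alpha,y-x_\alpha\rangle\le0$ gives (12).

Otherwise, take $z$ as in (b). Since $S^a_z$ is weakly closed and does not contain $x$, eventually $x_\alpha\notin S^a_z$. By (a), eventually $z\in S^a_{x_\alpha}$, and in the limit $\langle u,z\rangle\le s$. Letting $\theta\downarrow0$ gives (12). In particular $\langle u,x\rangle\le s$.

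Next, let $c:=\sup_{B(y;r)}\varphi<\varphi(x)$. The weakly closed set $\{\varphi\le c\}$ does not contain $x$, so eventually $\varphi(x_\alpha)>c$ and $\langle u_\alpha,y-x_\alpha\rangle\le-r$. Hence $\langle u,y\rangle\le s-r$. Also $\|u\|\le1$. When $s=\langle u,x\rangle$, these two inequalities and (12) say that $u\in D\varphi(x)$. □

**Theorem 3.3** *(KKT points with all objective multipliers positive) Let Assumption A hold and let $f_1,\dots,f_m$ be continuous. Let $\hat x\in M$ and $\varepsilon>0$. If $L_\varepsilon(\hat x)$ is weakly compact and BCQ holds at each of its points, then $K^+\cap L_\varepsilon(\hat x)\ne\emptyset$.*

**Proof** We solve a variational inequality whose weights depend on the point, following the Galerkin scheme for pseudomonotone operators [4].

Weakly compact sets are bounded, so there is $R>0$ with $L_\varepsilon(\hat x)\subseteq Q:=M\cap B(\hat x;R)$. Choose $r>0$ such that $f_i\le f_i(\hat x)+\varepsilon/2$ on $B(\hat x;r)$ for all $i$. Put $\gamma:=mR/r$, and define continuous weights $w_i:E\to[1,1+\gamma]$ by

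$$w_i(x):=1+\gamma\min\Big\{1,\ \max\Big\{0,\frac{f_i(x)-f_i(\hat x)}{\varepsilon}\Big\}\Big\}.$$

Let $\alpha$ be a finite subset of $Q$ containing $\hat x$. Let $V$ be its linear span, and let $U$ be the closed ball of radius $m(1+\gamma)$ about $0$ in $V^*$. For $x\in conv\,\alpha$, let $\Phi(x)$ consist of the restrictions to $V$ of the elements of $\sum_iw_i(x)Df_i(x)$. By Lemma 3.1(i), $\Phi(x)$ is a nonempty convex subset of $U$.

The graph of $\Phi$ is closed. Indeed, suppose that $x_\nu\to x$ in $conv\,\alpha$, $u_{i,\nu}\in Df_i(x_\nu)$, and $\sum_iw_i(x_\nu)u_{i,\nu}|_V\to v$. Along a subnet, $u_{i,\nu}\to u_i$ weak\* for every $i$. Since $x_\nu\to x$ in norm, $\langle u_{i,\nu},x_\nu\rangle\to\langle u_i,x\rangle$. Lemma 3.1(ii) gives $u_i\in Df_i(x)$, so $v\in\Phi(x)$.

Kakutani's theorem therefore applies on $(conv\,\alpha)\times U$ to the map

$$(x,v)\mapsto\Big(\operatorname*{argmin}_{y\in conv\,\alpha}\langle v,y\rangle\Big)\times\Phi(x).$$

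It gives $x_\alpha\in conv\,\alpha\subseteq Q$ and $u_{i,\alpha}\in Df_i(x_\alpha)$ with

$$\sum_{i=1}^mw_i(x_\alpha)\langle u_{i,\alpha},y-x_\alpha\rangle\ge0,\qquad\forall y\in conv\,\alpha.\tag{13}$$

We claim that $x_\alpha\in L_\varepsilon(\hat x)$. Take $y=\hat x$ in (13) and consider the $i$-th term.

- If $f_i(x_\alpha)\le f_i(\hat x)$, then $w_i(x_\alpha)=1$ and the term is at most $R$.
- If $f_i(x_\alpha)>f_i(\hat x)$, then $\hat x\in S^a_{x_\alpha}(f_i)$ and the term is at most $0$.
- If $f_i(x_\alpha)>f_i(\hat x)+\varepsilon$, then $w_i(x_\alpha)=1+\gamma$, and by (11) the term is at most $-(1+\gamma)r<-mR$.

If the last case occurred for some $i$, the sum would be negative. This proves the claim.

Direct the finite sets $\alpha$ by inclusion. By compactness, there is a subnet along which $x_\alpha\to x\in L_\varepsilon(\hat x)$ weakly and, for every $i$,

$$u_{i,\alpha}\to u_i\ \text{ weak}^*,\qquad w_i(x_\alpha)\to\omega_i\ge1,\qquad\langle u_{i,\alpha},x_\alpha\rangle\to s_i\in\mathbb R.$$

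Each $y\in Q$ eventually belongs to $\alpha$, so (13) gives

$$\sum_{i=1}^m\omega_i\big(\langle u_i,y\rangle-s_i\big)\ge0,\qquad\forall y\in Q.\tag{14}$$

For $y=x$, every term is nonpositive by Lemma 3.1(ii), so every term vanishes. The same lemma then gives $u_i\in Df_i(x)$, and hence $\omega_iu_i\in\partial^af_i(x)$.

Now (14) says that $-\sum_i\omega_iu_i\in N(Q,x)$. Since $x$ lies in the open ball $B(\hat x;R)$ and BCQ holds at $x$, we have $N(Q,x)=N(M,x)=G(x)$. Thus $x$ satisfies (10). □

**Corollary 3.1** *(Density) Let Assumption A hold, let $f_1,\dots,f_m$ be continuous, and let BCQ hold at each point of $M$.*

*(i) $K^+\subseteq W^{qc}$. If the $f_i$ are semistrictly quasiconvex, every point of $K^+$ is efficient.*

*(ii) If $\hat x$ is efficient and $L_\varepsilon(\hat x)$ is weakly compact for some $\varepsilon>0$, there are $x_\nu\in K^+$ with $F(x_\nu)\to F(\hat x)$. When $E=\mathbb R^n$ and $M$ is closed, such an $\varepsilon$ exists whenever $L(\hat x)$ is bounded.*

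*(iii) If $E=\mathbb R^n$, $M$ is closed and the $f_i$ are strongly quasiconvex, then $W^{qc}=cl\,K^+$.*

**Proof** (i) For $x\in K^+$, there are $\xi_i\in\partial^af_i(x)$ with $\sum_i\langle\xi_i,y-x\rangle\ge0$ for all $y\in M$. A feasible $y$ improving every objective would make all terms negative, so $x\in W^{qc}$. In the semistrict case, let $y\in L(x)$. All terms are nonpositive by (3), so they all vanish. As $\xi_i\in\partial^{GP}f_i(x)$, this forces $F(y)=F(x)$.

(ii) The sets $L_{\varepsilon/\nu}(\hat x)$ are intersections of $L_\varepsilon(\hat x)$ with weakly closed sets, so they are weakly compact. Theorem 3.3 provides $x_\nu\in K^+\cap L_{\varepsilon/\nu}(\hat x)$. Then $\limsup_\nu f_i(x_\nu)\le f_i(\hat x)$ for all $i$, and every weak cluster point of $\{x_\nu\}$ lies in $L(\hat x)$.

Suppose that $f_k(x_\nu)\le f_k(\hat x)-\delta$ along a subsequence, for some $k$ and $\delta>0$. A weak cluster point of this subsequence satisfies the same inequality, contradicting efficiency. Hence $F(x_\nu)\to F(\hat x)$.

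For the last assertion of (ii), let $L(\hat x)\subseteq B(\hat x;R)$. The intersections of the sets $L_\varepsilon(\hat x)$ with the sphere $\{\|x-\hat x\|=R\}$ are compact and decrease to $\emptyset$ as $\varepsilon\downarrow0$. So one of them is empty. The corresponding $L_\varepsilon(\hat x)$ is closed, convex and contains $\hat x$. It therefore lies in $B(\hat x;R)$ and is compact.

(iii) If $\hat x\in W^{qc}$, then $L(\hat x)=\{\hat x\}$, as noted after Theorem 3.1. The sequence constructed in (ii) is bounded and its only cluster point is $\hat x$, so $\hat x\in cl\,K^+$. Conversely, $W^{qc}$ contains $K^+$, and it is closed because $M$ is closed and $F$ is continuous. □

**Remark 2** In the setting of [11], with strongly quasiconvex objectives and $CQ1$, part (iii) shows that the points satisfying the sufficient condition of [11, Theorem 3.4] are dense in $W^{qc}$.

If $F$ is the identity of $\mathbb R^m$ and $M=X$ is compact and convex, then $K^+$ consists of the minimizers over $M$ of linear functions with positive coefficients. Parts (i) and (ii) then reduce to the Arrow–Barankin–Blackwell theorem [2]. Density of properly efficient points is also known for nonconvex problems [8]. However, the usual multiplier rules at such points involve local derivatives, which may vanish away from the minimizers of a quasiconvex function. In (10), the contribution of $f_i$ is nonzero unless $x$ minimizes $f_i$ on all of $E$.

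We close with an example showing that Theorem 3.3 needs $\varepsilon>0$, and that $m$-closedness of $L(\hat x)$ cannot replace its compactness assumption.

**Example 2** Let $q=1$, $g_1\equiv-1$ and $F(x)=(x_1,x_2)$. Then $K^+$ is the set of minimizers over $X$ of the functions $w_1x_1+w_2x_2$ with $w_1,w_2>0$.

If $X$ is the closed unit disk in $\mathbb R^2$ and $\hat x=(-1,0)$, then $L(\hat x)=\{\hat x\}$ and $\hat x\notin K^+$.

If $X$ is the cone $C_0$ of Remark 1 and $\hat x=0$, then $\hat x$ is efficient and $L(\hat x)$ is a closed ray. Each function $w_1x_1+w_2x_2$ with $w_2>0$ is unbounded below along the points $(1,-t,t^2)\in C_0$. Hence $K^+=\emptyset$.
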